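# DECONVOLUTION ON LONG INTERVALS: A CAPACITY CRITERION FOR IRREGULAR KERNELS

Claude

*Autonomous unpublished manuscript*

A density in a Sobolev ball, supported in an interval of length $L$, is to be estimated from a sample of its convolution with a known, compactly supported density. For spline kernels Hall, Ruymgaart, van Gaans & van Rooij (2001) obtained a rate whose exponent does not depend on $L$. We determine how far the finite set of knots can be enlarged: the minimax exponent is free of $L$ for all kernels that are smooth outside a given compact set if and only if that set has logarithmic capacity zero. Whenever the rates are polynomial, the degree of ill-posedness is $(\Lambda+o(1))\log L$ as $L\to\infty$, for a finite $\Lambda\ge0$. For splines with additional singularities, placed away from the knots and where the spline is positive, the largest $\Lambda$ is found exactly in terms of a Green function. In particular, an arbitrarily small continuous perturbation of the boxcar can keep the boxcar rate on short intervals while its minimax exponent tends to zero as $L\to\infty$.

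*AMS subject classifications:* 62G07, 62C20, 45E10, 31A15.

*Keywords and phrases:* deconvolution, irregular kernel, minimax lower bound, logarithmic capacity.

## 1 Introduction

The difficulty of a deconvolution problem is usually summarized by one number attached to the kernel. If its characteristic function has no zeros and decays regularly like $|t|^{-J}$, and if the input has $r$ derivatives, then the best possible mean integrated squared error (MISE) is of order

$$n^{-2r/(2r+2J+1)} \tag{1.1}$$

(Fan (1991), Meister (2009)). Irregular kernels like the boxcar $\mathbf 1_{[0,1]}$ have characteristic functions with zeros. Hall, Ruymgaart, van Gaans & van Rooij (2001) showed that for step function and spline kernels an input supported in a known interval is a finite combination of shifted derivatives of the sampled density. A wavelet estimator then attains (1.1), with $J$ the highest order of differentiation. Their general inversion formula, (2.7) in their paper, allows $J$ to depend on the interval, but in none of their examples does it do so.

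Later work points in the same direction. Periodic zeros of bounded multiplicity can slow down estimation on the whole line (Hall & Meister (2007), Goldenshluger & Kim (2021)). Under suitable support or moment conditions the usual exponent is restored (Meister (2008), Delaigle & Meister (2011), Belomestny & Goldenshluger (2021)), and the size of the support does not enter it. For periodic inputs the boxcar exponent depends on the arithmetic nature of the ratio of width to period (Johnstone & Raimondo (2004)), but this effect is absent on an interval.

In this paper we ask how irregular the kernel may be before the length of the interval affects the exponent, and how large the effect can be. Throughout, a *kernel* is a known probability density $k$ with support in some interval $[-S,S]$, $S\ge1$. Its *singular set* $\Sigma(k)$ is the smallest closed set outside which $k$ is smooth, that is, infinitely differentiable.

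Fix an integer $r\ge1$. Let $\mathcal F_L$ be the class of densities $f$ that vanish outside $[-L/2,L/2]$, have $r$ square integrable derivatives on $\mathbb R$, and satisfy $\|f^{(r)}\|\le Q_L$. Here $\|\cdot\|$ is the $L^2$-norm, and $Q_L$ is any number for which some member of the class satisfies the strict inequality. The data are an i.i.d. sample $X_1,\dots,X_n$ from $g=k*f$. We put

$$R_n(L):=\inf_{\hat f}\sup_{f\in\mathcal F_L}\mathbf E\|\hat f-f\|^2,\qquad J_k(L):=\inf\{J\ge0:\ R_n(L)=O(n^{-2r/(2r+2J+1)})\}, \tag{1.2}$$

with $\inf\emptyset=\infty$. Thus $J_k(L)$ is the degree of ill-posedness on an interval of length $L$. It disregards factors $n^{o(1)}$, and $L$ is held fixed as $n\to\infty$.

Section 2 contains examples, including the construction on which our main lower bound rests. Section 3 gives two general bounds for $R_n(L)$. In Section 4 we show that for every kernel either $J_k\equiv\infty$, or $J_k$ is finite everywhere and

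$$\lim_{L\to\infty}J_k(L)/\log L=\Lambda(k)<\infty, \tag{1.3}$$

where $\Lambda(k)$ measures the clustering of the complex zeros of the characteristic function. In Section 5 we prove that $J_k$ is constant if $\Sigma(k)$ has logarithmic capacity zero. This covers every kernel with countably many singular points, whatever the nature of the singularities.

Finally, Section 6 shows that the capacity condition cannot be weakened. Let $k_0$ be a spline kernel of order $J_0$. Let $\Gamma$ be a compact set of positive capacity, with Green function $G_\Gamma$, that avoids the knots and on which $k_0>0$. Then

$$\max\{\Lambda(k):\ k-k_0\text{ is smooth outside }\Gamma\}=\frac{J_0}{\max\{G_\Gamma(s):\ s\text{ a knot of }k_0\}}. \tag{1.4}$$

The closest earlier work is analytic. Ehrenpreis (1960) and Hörmander (1962) characterized the solvability of convolution equations by slow decrease of the Fourier transform, a stronger condition being needed in distributions of finite order. Von Grudzinski (1979) separated such conditions by means of entire functions with zeros of very high order; see also Ehrenpreis & Malliavin (1974). That mechanism, and the use of frequency windows of logarithmic width (Hörmander (1963)), are borrowed here. To our knowledge the capacity criterion, (1.3) and (1.4) are new.

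We write $\tilde h(z):=\int e^{\mathrm izx}h(x)\,dx$, so that $|\tilde k(z)|\le e^{S|\operatorname{Im}z|}$, and $\operatorname{sinc}x:=(\sin x)/x$. Lebesgue measure is denoted by $|E|$, and $c,C$ are generic positive constants.

## 2 Examples

**Example 2.1** A kernel $k_0$ is a *spline of order* $J_0\ge1$ if, as a distribution,

$$k_0^{(J_0)}=\sum_{s\in Z}\gamma_s\delta_s, \tag{2.1}$$

where the set $Z$ of *knots* is finite and all $\gamma_s\neq0$. Step functions have order 1. These are the kernels of Section 4 in Hall et al. (2001). The bounds leading to their Theorem 5.1 are uniform over $\mathcal F_L$, so $J_{k_0}(L)\le J_0$ for all $L$.

**Example 2.2** Suppose that $k$ merely begins like a spline: $k^{(J_0)}=\gamma\delta_s$ on $(-\infty,s+L_0)$, with $\gamma\ne0$ and $L_0>0$. For $f\in\mathcal F_L$ we then have $g^{(J_0)}(x+s)=\gamma f(x)$ when $x<L_0-L/2$. If $L<L_0$, it follows that $f=\gamma^{-1}\chi\cdot g^{(J_0)}(\cdot+s)$ for a fixed smooth cut-off function $\chi$. The same theorem applies to this inversion formula and gives

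$$R_n(L)=O(n^{-2r/(2r+2J_0+1)}),\qquad L<L_0. \tag{2.2}$$

For the next example, and later, we need some classical facts about a compact set $\Gamma\subset\mathbb R$ and its logarithmic capacity $\operatorname{cap}\Gamma$ (Ransford (1995), Chapters 3–5).

**(P1)** If $\operatorname{cap}\Gamma>0$, the Green function $G_\Gamma$ with pole at infinity is positive and harmonic on $\mathbb C\setminus\Gamma$, and bounded on bounded sets. For $z\notin\Gamma$ it equals the supremum of $\log|p(z)|/\deg p$ over the nonconstant polynomials with $|p|\le1$ on $\Gamma$.

**(P2)** Let $\Gamma$ be infinite, and take $m$ Fekete points, that is, points of $\Gamma$ that maximize the product of their mutual distances. Their Lagrange basis polynomials have modulus at most 1 on $\Gamma$. The monic polynomial $\omega_m$ with these zeros satisfies $\max_\Gamma|\omega_m|^{1/m}\to\operatorname{cap}\Gamma$.

**(P3)** Capacity is continuous along decreasing sequences of compact sets. A countable union of compact sets of capacity zero has capacity zero.

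We call a kernel *$\lambda$-flat* along a sequence $T\to\infty$ if, along that sequence,

$$\max_{0\le\nu\le\lambda\log T}|\tilde k^{(\nu)}(T)|=O(T^{-M})\quad\text{for every }M. \tag{2.3}$$

**Example 2.3** Let $k_0$ be as in (2.1). Let $\Gamma$ be a compact set of positive capacity with $\Gamma\cap Z=\emptyset$ and $k_0>0$ on $\Gamma$. Put

$$G^*:=\max_{s\in Z}G_\Gamma(s),\qquad \lambda_0:=J_0/G^*. \tag{2.4}$$

We will make $k_0$ flat by adding small oscillations near $\Gamma$ that cancel the effect of the knots.

For large integers $j$ set $T_j:=e^j$ and $m_j:=\lfloor\lambda_0(j-\sqrt j)\rfloor$. Let $\Pi_j$ be the space of complex polynomials of degree at most $m_j$. We give it the norm $\|p\|_*$, the maximum of $|p|$ over the closed discs of radius $1/j$ centred at the knots. By Bernstein's inequality for a disc, differentiation $D$ has norm at most $jm_j\le\lambda_0j^2$ on $\Pi_j$.

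Choose a smooth density $\psi$ supported in $[-1,1]$ and put $\psi_j(x):=j^3\psi(j^3x)$. The operator

$$Ap:=\int p(\cdot+y)\psi_j(y)\,dy=\int e^{yD}p\;\psi_j(y)\,dy$$

on $\Pi_j$ satisfies $\|A-I\|\le e^{\lambda_0/j}-1$. Hence $\|A^{-1}\|\le2$ for large $j$. Likewise $\|(\mathrm iT_j+D)^{-1}\|\le2/T_j$. By (2.1),

$$\mathcal L(p):=\int k_0(x)p(x)e^{\mathrm iT_jx}dx=(-1)^{J_0}\sum_{s\in Z}\gamma_se^{\mathrm iT_js}\big((\mathrm iT_j+D)^{-J_0}p\big)(s),$$

so that $|\mathcal L(p)|\le CT_j^{-J_0}\|p\|_*$.

Let $x_0,\dots,x_{m_j}$ be Fekete points of $\Gamma$, with Lagrange basis $\ell_0,\dots,\ell_{m_j}$. Since $G_\Gamma$ is Lipschitz near the knots, (P1) and (P2) give

$$\|\ell_\nu\|_*\le e^{m_j(G^*+C/j)}\le CT_j^{J_0}e^{-\sqrt j}. \tag{2.5}$$

The numbers $c_\nu:=\mathcal L(A^{-1}\ell_\nu)$ are therefore $O(e^{-\sqrt j})$. Define $u_j:=\sum_\nu c_\nu\psi_j(\cdot-x_\nu)$. This function is supported within distance $j^{-3}$ of $\Gamma$, and

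$$\int u_jp=\sum_\nu c_\nu(Ap)(x_\nu)=\mathcal L(p),\quad p\in\Pi_j;\qquad \sum_j\|u_j^{(M)}\|_\infty<\infty,\quad M=0,1,\dots \tag{2.6}$$

Let $U$ be a neighbourhood of $\Gamma$ whose closure avoids $Z$ and on which $k_0$ is bounded away from zero. Fix a smooth density $\psi_*$ supported in $U$, and set

$$w(x):=2\operatorname{Re}\sum_{j\ge j_0}u_j(x)e^{-\mathrm iT_jx},\qquad k:=k_0-w+\psi_*\int w. \tag{2.7}$$

For large $j_0$ the difference $k-k_0$ is continuous, supported in $U$, and uniformly as small as we please. It has integral zero, so $k$ is a kernel. The series is locally finite outside $\Gamma$, so $k-k_0$ is smooth there.

Now consider $\int x^\nu e^{\mathrm iT_jx}k(x)\,dx$ for $\nu\le m_j$. By (2.6) the contributions of $k_0$ and of $u_je^{-\mathrm iT_jx}$ cancel. Every other term is the integral of $x^\nu e^{\mathrm i\xi x}$, with $|\xi|\ge T_j/2$, against some $u_l$, some $\bar u_l$, or a fixed multiple of $\psi_*$. By (2.6) and $M$ integrations by parts, these terms add up to $O(T_j^{-M}m_j^MS^{m_j})$. Here $S^{m_j}\le T_j^{\lambda_0\log S}$ and $M$ is arbitrary. Hence

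$$k\text{ is }\lambda\text{-flat along }(e^j)\text{ for every }\lambda<\lambda_0. \tag{2.8}$$

The same integrations by parts show that

$$\tilde k(t)=O(T_j^{-J_0})\quad\text{uniformly for }1.2\,T_j\le t\le2.2\,T_j. \tag{2.9}$$

## 3 Two bounds for the minimax MISE

In this section $k$ is any kernel. Constants may depend on $k,r,L,Q_L$ unless they are called absolute.

For the lower bound we use modulated B-splines. Take an integer $m\ge r$ and put $d:=L/(2m+2)$. Let $\phi$ be $d$ times the $(m+1)$-fold convolution of the uniform density on $[-d/2,d/2]$. Then $\phi$ is supported in $[-L/4,L/4]$, and

$$\tilde\phi(u)=d\operatorname{sinc}^{m+1}(du/2),\qquad\sum_{\nu\in\mathbb Z}\phi(x+\nu d)=1,\qquad\|\phi^{(l)}\|_\infty\le(2/d)^l,\quad 0\le l\le m.$$

Call the positive integer multiples of $2\pi/d$ *grid points*. For a grid point $\tau$ set

$$h_\tau(x):=\phi(x)\cos\tau x,\qquad \sigma(\tau):=\sup_{u\in\mathbb R}|\tilde k(\tau+u)|\,|\operatorname{sinc}(du/2)|^m. \tag{3.1}$$

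Then $\int h_\tau=0$, and $\|k*h_\tau\|^2\le d\,\sigma(\tau)^2$ by Plancherel's theorem. Since $|\operatorname{sinc}(du/2)|\le1/e$ for $|u|\ge2e/d$, we also have

$$\sigma(\tau)\le\max\Big\{e^{-m},\ \max_{|v|\le9/d}|\tilde k(t+v)|\Big\}\quad\text{if }|t-\tau|\le\pi/d. \tag{3.2}$$

Let $\mathcal T$ be a nonempty set of grid points in $(0,T]$, and let $h=\sum_{\tau\in\mathcal T}a_\tau h_\tau$ with real $a_\tau$. The cosines have period $d$ and are orthogonal over a period. At most $m+1$ of the numbers $\phi(x+\nu d)$ are nonzero, so their squares add up to at least $1/(m+1)$. These facts, together with Leibniz' rule and $2/d\le T$, yield

$$\|h\|^2\ge\frac{L}{4(m+1)^2}\sum a_\tau^2,\qquad\|h^{(r)}\|^2\le\frac L4(2T)^{2r}\sum a_\tau^2. \tag{3.3}$$

Choose $f_0\in\mathcal F_L$ with $\|f_0^{(r)}\|<Q_L$. After mixing in a small multiple of a suitable smooth density, we may assume that $f_0>0$ on $(-L/2,L/2)$. Put $W:=\sum_{\mathcal T}\sigma(\tau)^{-2}$ and $\theta^2:=c_1\min\{T^{-2r}/W,\,1/n\}$, and let

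$$f_\omega:=f_0+\theta\sum_{\tau\in\mathcal T}\omega_\tau h_\tau/\sigma(\tau),\qquad\omega\in\{0,1\}^{\mathcal T}.$$

By (3.3), $\|(f_\omega-f_0)^{(r)}\|^2\le Cc_1$, and hence $\|f_\omega-f_0\|_\infty^2\le Cc_1$. For small $c_1$, therefore, $f_\omega\ge f_0/2$ and $f_\omega\in\mathcal F_L$.

The continuous function $k*f_0$ is positive on the compact set $\operatorname{supp}k+[-L/4,L/4]$, which supports every $k*h_\tau$. If $\omega$ and $\omega'$ differ in one coordinate, the $\chi^2$-divergence between $k*f_\omega$ and $k*f_{\omega'}$ is thus at most $C\theta^2\le Cc_1/n$. For small $c_1$ the two laws of the sample are within total variation distance $1/2$.

We finish with Assouad's argument (Tsybakov (2009), Section 2.7). Replacing an estimator by the nearest $f_{\hat\omega}$ at most doubles its error. Under the uniform prior on $\omega$ each coordinate of $\hat\omega$ is wrong with probability at least $1/4$. The first inequality in (3.3) then gives $R_n(L)\ge cm^{-2}\theta^2W$, and we have proved the following.

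**Lemma 3.1** *There is a $c>0$ such that for all $n$, all $m\ge r$, all $T$, and every nonempty set $\mathcal T$ of grid points in $(0,T]$,*

$$R_n(L)\ge\frac c{m^2}\min\Big\{T^{-2r},\ \frac1n\sum_{\tau\in\mathcal T}\sigma(\tau)^{-2}\Big\}. \tag{3.4}$$

For the upper bound we use Kovrijkine's (2001, Theorem 1) form of the Logvinenko–Sereda theorem. It states that if $h\in L^2$ is supported in an interval of length $L$, and a measurable set $E^*$ fills at least a fraction $\gamma$ of every interval of length $l$, then

$$\|\tilde h\|_{L^2(E^*)}\ge(\gamma/C)^{C(lL+1)}\|\tilde h\|,$$

with $C$ absolute.

Let $a>0$, and let $E\subset(0,\infty)$ be a measurable set with

$$|E\cap[t,t+a\log t]|\ge\tfrac12a\log t\quad\text{for all }t\ge t_0, \tag{3.5}$$

where $t_0>1$. Put $E_T:=E\cap(0,T]$ and $E^*:=\{t:|t|\in E_T\text{ or }|t|>T\}$. Partition the line at the points $\pm t_\nu$, where $t_{\nu+1}:=t_\nu+a\log\min(t_\nu,T)$. For large $T$ every cell has length at most $a\log T$, and $E^*$ fills at least half of every cell other than $[-t_0,t_0]$. Hence $E^*$ fills at least a quarter of every interval of length $6a\log T$. If $h$ is the difference of two members of $\mathcal F_L$, then $|\tilde h|$ is even and $\int_T^\infty|\tilde h|^2\le CT^{-2r}$. Consequently

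$$\|h\|^2\le CT^{C_0aL}\Big(T^{-2r}+\int_{E_T}|\tilde h|^2\Big), \tag{3.6}$$

where $C_0$ is absolute.

We may assume that $\int_{E_T}|\tilde k|^{-2}<\infty$. Let $\hat\varphi$ be the empirical characteristic function, and put $\mathcal C(f):=\int_{E_T}|\tilde f-\hat\varphi/\tilde k|^2$. Let $\hat f$ be the first term of a fixed $L^2$-dense sequence in $\mathcal F_L$ at which $\mathcal C$ is within $T^{-2r}$ of its infimum over $\mathcal F_L$. For the true $f$ and $h=\hat f-f$ we have

$$\int_{E_T}|\tilde h|^2\le4\,\mathcal C(f)+2T^{-2r},\qquad\mathbf E\,\mathcal C(f)\le\frac1n\int_{E_T}|\tilde k|^{-2}.$$

Substitution in (3.6) gives the second bound.

**Lemma 3.2** *If $E$ satisfies (3.5), then for all large $T$ and all $n$,*

$$R_n(L)\le CT^{C_0aL}\Big(T^{-2r}+\frac1n\int_{E_T}|\tilde k|^{-2}\Big), \tag{3.7}$$

*where $C_0$ is an absolute constant.*

## 4 Long intervals and the zeros of the characteristic function

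For large $t$ write $N:=\log t$, and let $\Delta(t,\rho)$ be the closed complex disc with centre $t$ and radius $\rho N$. Let $\mu(t,\rho)$ be the maximum of $|\tilde k|$ on this disc, so that $\mu(t,\rho)\le t^{S\rho}$. Let $q(t,\rho)$ be the number of zeros of $\tilde k$ in it, counted with multiplicity.

The function $\tilde k$ is *slowly decreasing* if there is a $b>0$ with $\mu(t,b)\ge t^{-b}$ for all large $t$. In that case we define

$$\Lambda(k):=\lim_{\varepsilon\downarrow0}\ \limsup_{t\to\infty}\frac{q(t,\varepsilon)}{\log t}, \tag{4.1}$$

and otherwise we set $\Lambda(k):=\infty$.

Let $\varepsilon\le1/2$, and let $z_1,\dots,z_q$ be the zeros in $\Delta(t,\varepsilon)$. Write

$$\tilde k=PH,\qquad P(z):=\prod_{\nu=1}^q\frac{z-z_\nu}N.$$

We have $|P|\ge2^{-q}$ on the boundary of $\Delta(t,1)$, and $|P|\le(2\varepsilon)^q$ on $\Delta(t,\varepsilon)$. By the maximum principle,

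$$|H|\le t^S2^q\ \text{ on }\Delta(t,1),\qquad\mu(t,\varepsilon)\le t^S(4\varepsilon)^q. \tag{4.2}$$

If $\tilde k$ is slowly decreasing, Hadamard's three circles theorem shows that for every $\rho>0$ there is a $C_\rho$ with

$$\mu(t,\rho)\ge t^{-C_\rho}\quad\text{for all large }t. \tag{4.3}$$

Taking $\varepsilon=\rho=1/8$ in (4.2) and (4.3), we see that $\Lambda(k)$ is then finite.

We first show that for every kernel

$$0<\lambda<\Lambda(k)\quad\Longrightarrow\quad k\text{ is }\lambda\text{-flat along some sequence}. \tag{4.4}$$

Cauchy's inequality gives $|\tilde k^{(\nu)}(t)|\le(\lambda/\rho)^\nu\mu(t,\rho)$ for $\nu\le\lambda N$. If $\tilde k$ is not slowly decreasing, take $\rho=b\ge\lambda$. The right side is then below $t^{-b}$ for arbitrarily large $t$, and $b$ is arbitrary. If $\tilde k$ is slowly decreasing, choose $\lambda<\lambda'<\Lambda(k)$ and $\rho=\varepsilon<\min(\lambda,1/4)$. There are arbitrarily large $t$ with $q(t,\varepsilon)\ge\lambda'N$. For these, (4.2) bounds the right side by

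$$\big\{(\lambda/\varepsilon)^\lambda e^S(4\varepsilon)^{\lambda'}\big\}^N,$$

and the expression in braces tends to 0 with $\varepsilon$. In both cases a diagonal choice of $t$ proves (4.4).

Next we show that flatness makes estimation hard. Let $k$ be $\lambda$-flat along a sequence $T\to\infty$, and let $0<\alpha\le\lambda$. Put $l:=\lceil\lambda\log T\rceil$ and $m:=\lceil\alpha\log T\rceil\le l$. For every $M$, uniformly in $v\in\mathbb R$,

$$|\tilde k(T+v)|\le O(T^{-M})+(eS|v|/l)^m.$$

Indeed, if $eS|v|>l$ this follows from $|\tilde k|\le1$. Otherwise we apply Taylor's formula of degree $l-1$. By (2.3) the polynomial part is $e^l$ times a quantity smaller than any power of $1/T$. The remainder is at most $(S|v|)^l/l!\le(eS|v|/l)^m$.

Use this $m$ in (3.1), and let $\tau$ be the grid point nearest to $T$. For $v=\tau-T+u$ we have $|v|\,|\operatorname{sinc}(du/2)|\le(\pi+2)/d$. Moreover $2e(\pi+2)<30$ and $(m+1)/l\to\alpha/\lambda$. Hence $\sigma(\tau)\le2T^{-\beta}$ for large $T$, provided that

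$$\beta:=\alpha\log\frac{\lambda L}{30S\alpha}>0.$$

Lemma 3.1, with $\mathcal T=\{\tau\}$ and $2T$ in place of $T$, yields

$$R_n(L)\ge c(\log T)^{-2}\min\{T^{-2r},\,T^{2\beta}/n\} \tag{4.5}$$

for all $n$ and all large $T$ in the sequence. Taking $n=\lfloor T^{2r+2\beta}\rfloor$ we find $J_k(L)\ge\beta-\frac12$. The choice $\alpha=\lambda$ shows that for every $\lambda$-flat kernel

$$J_k(L)\ge\lambda\log\frac L{30S}-\frac12, \tag{4.6}$$

an inequality that is trivial for $L\le30S$. The choice $\alpha=\lambda\min\{1,L/(30eS)\}$ gives $\beta\ge\alpha$. If $\Lambda(k)=\infty$ we may let $\lambda\to\infty$ by (4.4), so that $J_k(L)=\infty$ for every $L>0$.

For the reverse inequality let $\tilde k$ be slowly decreasing and $\lambda>\Lambda(k)$. We use the classical minimum modulus argument. Fix $\varepsilon\le1/2$ such that $q=q(t,\varepsilon)\le\lambda N$ for all large $t$. On $\Delta(t,\varepsilon)$ the function $H$ has no zeros, $|H|\le t^{S+\lambda}$, and $|P|\le1$. By (4.3), $|H|\ge t^{-C_{\varepsilon/2}}$ at some point of $\Delta(t,\varepsilon/2)$. Harnack's inequality for $(S+\lambda)N-\log|H|$ therefore gives

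$$|H|\ge t^{-C_1}\quad\text{on }\Delta(t,\varepsilon/2),$$

where $C_1>0$ depends only on $k$, $\lambda$ and $\varepsilon$.

By Pólya's inequality, the real points at which a monic polynomial of degree $q$ has modulus below $\rho^q$ form a set of measure at most $4\rho$. Let $0<a\le\varepsilon/2$ and take $\rho=aN/8$. Then $|P|\ge(a/8)^q$ on at least half of $[t,t+aN]$. Thus

$$E:=\{x>1:\ |\tilde k(x)|\ge x^{-B}\},\qquad B:=C_1+\lambda\log(8/a), \tag{4.7}$$

satisfies (3.5).

Now take $a=\eta/(C_0L)$ with $0<\eta<1$, and $T=n^{1/(2r+2B+1)}$. If $a\le\varepsilon/2$, Lemma 3.2 gives

$$R_n(L)=O\big(n^{-(2r-\eta)/(2r+2B+1)}\big).$$

For fixed $L$ and small $\eta$ this shows that $J_k(L)<\infty$. For fixed $\eta$ and $L\to\infty$ it shows that $\limsup J_k(L)/\log L\le2r\lambda/(2r-\eta)$. Letting $\eta\downarrow0$ and $\lambda\downarrow\Lambda(k)$, and recalling (4.4) and (4.6), we arrive at the following result.

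**Theorem 4.1** *Let $k$ be a compactly supported density. If $\tilde k$ is not slowly decreasing, then $J_k(L)=\infty$ for all $L>0$. If it is slowly decreasing, then $\Lambda(k)$ and all $J_k(L)$ are finite, and*

$$\Lambda(k)\log\frac L{30S}-\frac12\ \le\ J_k(L)\ \le\ (\Lambda(k)+o(1))\log L. \tag{4.8}$$

*The first inequality holds for every $L$, the second as $L\to\infty$.*

## 5 Kernels with a singular set of capacity zero

Assume now that $\operatorname{cap}\Sigma(k)=0$. In view of Theorem 4.1 we may suppose that $\tilde k$ is slowly decreasing. For $t,T\ge e$ put

$$\kappa(t):=\max_{|u|\le\log t}|\tilde k(t+u)|,\qquad V(T):=\int_e^T\kappa(t)^{-2}dt, \tag{5.1}$$

where $u$ is real. The function $\kappa$ is continuous, positive and at most 1. By (4.7) there is a $B>0$ with $\kappa(t)\ge t^{-B}$ for large $t$. In particular $\Sigma(k)$ is not empty.

The main point is that $\tilde k$ cannot be much smaller on part of a logarithmic window than on the whole window. Let $a>0$, $b\ge\max(1,a)$ and $0<\varepsilon<1$, and put $I:=[t-bN,t+bN]$. We claim that for all large $t$,

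$$\max_I|\tilde k|\le t^\varepsilon\sup_F|\tilde k|\quad\text{for every measurable }F\subset I\text{ with }|F|\ge aN. \tag{5.2}$$

We approximate $\tilde k$ by a short exponential sum and apply Nazarov's (1994) inequality, much as Kovrijkine (2001) does for functions supported in finitely many intervals. The inequality states that a sum $p(u)=\sum_{\nu=1}^mc_\nu e^{\mathrm ix_\nu u}$ with real $x_\nu$ satisfies

$$\max_I|p|\le(C_2|I|/|F|)^{m-1}\sup_F|p|,$$

with an absolute constant $C_2\ge1$.

Choose $\eta>0$ with $(2C_2b/a)^\eta\le e^{\varepsilon/2}$, and then $\rho>0$ with $(eb\rho/\eta)^\eta=e^{-B-1}$. By (P3), $\Sigma(k)$ has a compact neighbourhood $\Gamma$ in $\mathbb R$ with $\operatorname{cap}\Gamma<\rho$. Let $\chi$ be smooth and supported in $\Gamma$, with $0\le\chi\le1$ and $\chi=1$ near $\Sigma(k)$.

Take $m:=\lceil\eta N\rceil$ Fekete points $x_\nu$ of $\Gamma$, with Lagrange basis $\ell_\nu$. For large $t$, $x\in\Gamma$ and $|u|\le bN$, the remainder formula for interpolation and (P2) give

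$$\Big|e^{\mathrm iux}-\sum_\nu e^{\mathrm iux_\nu}\ell_\nu(x)\Big|\le\frac{|u|^m|\omega_m(x)|}{m!}\le\Big(\frac{eb\rho}\eta\Big)^m\le t^{-B-1}.$$

Integrate against $\chi(x)k(x)e^{\mathrm itx}$. Since $(1-\chi)k$ is smooth and compactly supported, we obtain

$$\tilde k(t+u)=\sum_{\nu=1}^mc_\nu(t)e^{\mathrm iux_\nu}+O(t^{-B-1}),\qquad|u|\le bN.$$

Nazarov's inequality now yields $\max_I|\tilde k|\le t^{\varepsilon/2}\sup_F|\tilde k|+O(t^{-B-1/2})$. The last term is negligible because $\max_I|\tilde k|\ge\kappa(t)\ge t^{-B}$. This proves (5.2).

To bound the MISE from above, let $E:=\{x\ge e:|\tilde k(x)|\ge x^{-2\varepsilon}\kappa(x)\}$. This set satisfies (3.5) for every $a>0$. Otherwise there would be arbitrarily large $t$ for which $F:=[t,t+aN]\setminus E$ has measure above $aN/2$. With $b=a+2$ we would have $\sup_F|\tilde k|\le t^{-2\varepsilon}\max_I|\tilde k|$, contrary to (5.2). Lemma 3.2 with $a=\varepsilon/(C_0L)$ therefore gives, for large $T$ and all $n$,

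$$R_n(L)\le CT^{5\varepsilon}\big(T^{-2r}+V(T)/n\big). \tag{5.3}$$

To bound it from below, put $T':=T^{1/(4B+2)}$. Since $V(T')=O(T^{1/2})$ and $V(T)\ge T-e$, we have $\int_{T'}^T\kappa^{-2}\ge V(T)/2$ for large $T$. Take $m:=\lceil B\log T\rceil$ in (3.1). For $t\in[T',T]$ we then have $e^{-m}\le\kappa(t)$, and $9/d\le b\log t$ with a fixed $b$. By (3.2), and (5.2) with $F=[t-N,t+N]$, the grid point $\tau$ nearest to $t$ satisfies $\sigma(\tau)\le T^\varepsilon\kappa(t)$. The grid has spacing $O(\log T)$, so

$$\sum_{\tau\le2T}\sigma(\tau)^{-2}\ge c\,T^{-2\varepsilon}V(T)/\log T.$$

Lemma 3.1 gives, for large $T$ and all $n$,

$$R_n(L)\ge cT^{-3\varepsilon}\min\{T^{-2r},\,V(T)/n\}. \tag{5.4}$$

Let $T(n)$ solve $T^{2r}V(T)=n$. It does not depend on $L$, it tends to infinity, and $T(n+1)/T(n)\to1$. Since $\varepsilon$ is arbitrary, substituting $T(n)$ in (5.3) and (5.4) proves the next theorem.

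**Theorem 5.1** *Let $k$ be a compactly supported density with $\operatorname{cap}\Sigma(k)=0$. Then $J_k(L)\in[0,\infty]$ does not depend on $L$. If it is finite, then for every $L>0$,*

$$R_n(L)=T(n)^{-2r+o(1)},\qquad 2J_k(L)+1=\limsup_{T\to\infty}\frac{\log V(T)}{\log T}. \tag{5.5}$$

**Example 5.1** Suppose that $k$ begins like a spline of order $J_0$, as in Example 2.2, and that $\Sigma(k)$ is countable. Then (2.2) and Theorem 5.1 give $J_k(L)\le J_0$ for every $L$. The remaining singularities may be unbounded or oscillatory, and they may accumulate.

## 6 The MISE when the singular set has positive capacity

Let $k_0$ be a spline kernel as in (2.1), and let $\Gamma$ be a compact set of positive capacity that avoids the knots. Define $G^*$ and $\lambda_0$ by (2.4). Let $k$ be any kernel for which $k-k_0$ is smooth outside $\Gamma$, and suppose that $k$ is $\lambda$-flat along a sequence $T\to\infty$. We will show that $\lambda\le\lambda_0$, by testing $k$ against a polynomial that is large at one knot and small at all other singular points.

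Choose $s\in Z$ with $G_\Gamma(s)=G^*$, let $0<\theta<G^*$, and put $\Gamma':=\Gamma\cup(Z\setminus\{s\})$. There is a nonconstant polynomial $p$ with

$$|p|<1\text{ on }\Gamma',\qquad|p(s)|\ge e^{\theta\deg p}.$$

To obtain it, raise a nearly extremal polynomial in (P1) to a high power, and multiply by a fixed small multiple of $\prod_{s'\in Z\setminus\{s\}}(x-s')$.

Let $P:=p^l$ with $l:=\lfloor\lambda\log T/\deg p\rfloor$. The moduli of the coefficients of $P$ add up to at most $T^C$. By (2.3), $\int kPe^{\mathrm iTx}dx\to0$.

Let $\chi$ be smooth and supported in $\{|p|<1\}$, with $0\le\chi\le1$ and $\chi=1$ near $\Gamma'$. Then $|\int\chi kPe^{\mathrm iTx}dx|\le1$. For $v:=(1-\chi)k$ it follows that

$$\int v(x)P(x)e^{\mathrm iTx}dx=O(1). \tag{6.1}$$

The function $v$ has compact support and is smooth except at $s$. There its derivative of order $J_0-1$ jumps by $\gamma_s$, and no other derivative jumps. After $M\ge J_0$ integrations by parts, the left side of (6.1) becomes

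$$\gamma_se^{\mathrm iTs}\sum_{\nu=0}^{M-J_0}\binom{J_0-1+\nu}{\nu}\frac{P^{(\nu)}(s)}{(-\mathrm iT)^{J_0+\nu}}+O\big(l^MT^{C-M}\big),$$

where the exponent $C$ does not depend on $M$. Fix $M>C$. Because $p(s)\ne0$ we have $P^{(\nu)}(s)=O(l^\nu|P(s)|)$, so the term with $\nu=0$ dominates the sum. Hence $|P(s)|=O(T^{J_0})$.

On the other hand $|P(s)|\ge cT^{\theta\lambda}$. Letting $\theta\uparrow G^*$ we get $\lambda\le\lambda_0$. By (4.4), therefore, $\Lambda(k)\le\lambda_0$. In particular $\tilde k$ is slowly decreasing, and Theorem 4.1 applies.

Now let $k$ be the kernel (2.7). By (2.8), (4.6) and Theorem 4.1 we have $\Lambda(k)=\lambda_0$. Its flat frequencies $e^j$ are dense enough to give a lower bound for all large $n$, and not only along a subsequence. Indeed, in (4.5) we may take $\alpha=\lambda<\lambda_0$ and choose $T=e^j$ within a factor $e$ of $n^{1/(2r+2\beta)}$.

On short intervals this kernel behaves like $k_0$. It coincides with $k_0$ up to and slightly beyond the first knot, so (2.2) holds for some $L_0>0$. Conversely, take $m=J_0j$, and let $\mathcal T$ consist of the grid points in $[1.5\,T_j,2T_j]$. There are at least $cT_j/j$ of them, and $\sigma(\tau)\le CT_j^{-J_0}$ by (2.9) and (3.2). Lemma 3.1 gives

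$$R_n(L)\ge cj^{-3}\min\{T_j^{-2r},\,T_j^{2J_0+1}/n\},$$

so that $J_k(L)\ge J_0$ for every $L$. We collect these conclusions.

**Theorem 6.1** *Let $k_0$ be a spline kernel of order $J_0$ with set of knots $Z$. Let $\Gamma\subset\mathbb R\setminus Z$ be compact with positive capacity, and put $\lambda_0=J_0/\max_{s\in Z}G_\Gamma(s)$. For every compactly supported density $k$ such that $k-k_0$ is smooth outside $\Gamma$, the function $J_k$ is finite and*

$$\lim_{L\to\infty}J_k(L)/\log L\le\lambda_0. \tag{6.2}$$

*If $k_0>0$ on $\Gamma$, equality holds for the kernel (2.7), which differs from $k_0$ by a continuous function of arbitrarily small supremum norm. For that kernel $J_k(L)=J_0$ when $L$ is small, whereas for every $L>30S$,*

$$R_n(L)\ge n^{-r/(r+\lambda_0\log(L/(30S)))-o(1)},\qquad n\to\infty. \tag{6.3}$$

It remains to consider an arbitrary compact set $\Gamma$ of positive capacity. Let $s_0<s_1$ be its smallest and largest points. By (P3) the set $\Gamma\cap[s_0+\delta,s_1-\delta]$ has positive capacity for some $\delta>0$. Apply Theorem 6.1 to this set and to the uniform density on $[s_0,s_1]$. The resulting kernel has its singular set in $\Gamma$. Together with Theorem 5.1 this gives the criterion.

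**Theorem 6.2** *Let $\Gamma\subset\mathbb R$ be compact. The function $J_k$ is constant for every compactly supported density $k$ with $\Sigma(k)\subset\Gamma$ if and only if $\operatorname{cap}\Gamma=0$. If $\operatorname{cap}\Gamma>0$, there is a bounded such density with $J_k(L)=1$ for small $L$ and $J_k(L)\sim\Lambda\log L$ as $L\to\infty$, where $0<\Lambda<\infty$.*

**Example 6.1** Take the boxcar and $\Gamma=[\frac14,\frac34]$. Then $G_\Gamma(0)=G_\Gamma(1)=\log(2+\sqrt3)$. With $U=(\frac15,\frac45)$, the kernel (2.7) admits the boxcar rate $n^{-2r/(2r+3)}$ for all $L<\frac15$. As $L\to\infty$, its minimax exponent $2r/(2r+2J_k(L)+1)$ is asymptotic to

$$\frac{r\log(2+\sqrt3)}{\log L}.$$

No kernel whose difference from the boxcar is smooth outside $[\frac14,\frac34]$ has an asymptotically smaller exponent.

**Example 6.2** Logarithmic growth also occurs for step functions, once infinitely many steps are allowed. Let $\Gamma\subset(0,1)$ be a compact null set of positive capacity, such as a scaled ternary Cantor set. Let $G$ bound $G_\Gamma$ within distance 1 of $[0,1]$, and put $\lambda:=1/(2G)$.

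With $m_j:=\lfloor\lambda j\rfloor$, the bound (2.5) can be replaced by $\|\ell_\nu\|_*\le T_j^{1/2}$, wherever the knots lie in $[0,1]$. Hence functions $u_j$ satisfying (2.6) exist for every finite step function on $[0,1]$ in place of $k_0$.

Start with $k_1:=\mathbf 1_{[0,1]}$ and $j(0):=0$. Given $k_l$, form its functions $u_j$ and put $v_j:=2\operatorname{Re}(u_je^{-\mathrm iT_jx})$. As $j\to\infty$, $v_j$ tends uniformly to 0. As in Example 2.3, both $\int v_j$ and the derivatives of order at most $\lambda j$ of $\tilde k_l-\tilde v_j$ at $T_j$ are smaller than any power of $1/T_j$.

For a large $j=j(l)>j(l-1)$ we can therefore choose a finite step function $w_l$ with integral zero, supported in $(0,1)$ and within $j^{-3}$ of $\Gamma$, such that

$$\|w_l-v_j\|_\infty\le T_j^{-l},\qquad\|w_l\|_\infty\le2^{-l-1}T_{j(l-1)}^{-l},$$

and such that $k_{l+1}:=k_l-w_l$ satisfies $|\tilde k_{l+1}^{(\nu)}(T_j)|\le2T_j^{-l}$ for $\nu\le\lambda j$.

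The uniform limit $k$ of the $k_l$ is a density. Outside $\Gamma$ it is a step function whose jumps accumulate only on $\Gamma$. It satisfies $|\tilde k^{(\nu)}(T_{j(l)})|\le3T_{j(l)}^{-l}$ for $\nu\le\lambda j(l)$, so it is $\lambda$-flat. By (2.2), $J_k(L)\le1$ for small $L$. By (4.6) and Theorem 4.1, $J_k(L)\sim\Lambda(k)\log L$ with $\lambda\le\Lambda(k)<\infty$.

**Remark 6.1** We have not determined $J_k(L)$ at intermediate lengths for the kernel (2.7), nor the size of the factor $T(n)^{o(1)}$ in (5.5). The compact support of the kernel is used throughout, and no claim is made for kernels with unbounded support.
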